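# A Short Convergence Proof for the Single-Level Approximation of Multi-Level Problems with Sequential Followers

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the main theorem of Xia, Savelli and Morstyn (2025) on Mixed-Integer Multi-Level problems with Sequential Followers (MIMLSF). The theorem asserts that the optimal solution of a weighted single-level problem converges to that of the MIMLSF problem as the scaling factor $\gamma$ tends to 1. As printed, it is false, even for two scalar followers with unique primal and dual solutions. We prove a corrected theorem for any number of followers in about one page, using only complementary slackness and the Bolzano–Weierstrass theorem. Without further hypotheses, every decision and dispatch allowed by the approximation is exactly feasible once $\gamma$ is near 1. The optimal ones are exactly optimal under two conditions, one on ties and one on binding price constraints. The first condition is necessary, and it is automatic when responses are unique. The second disappears if the price constraints are given a vanishing tolerance.

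## 1. Introduction

Electricity, gas and carbon markets often clear one after another, each taking the previous outcome as given. An operator who commits generating units beforehand needs to anticipate the quantities and prices of the whole chain. This leads to an optimization problem with one leader and $n$ sequential followers. A convenient way to solve it is to merge the followers into one linear program with rapidly decreasing weights, and to impose the optimality conditions of that program on the leader.

Byeon and Van Hentenryck (2020) introduced this approach for two followers, and Mitridati et al. (2019) applied it to heat and electricity markets. Xia et al. (2025) extended it to $n$ followers and allowed the leader to constrain the prices of every market. Their Theorem 2.1, called the *convergence claim* below, states that the optimal solution of the resulting single-level problem (SLP) converges to the optimal solution of the MIMLSF problem as $\gamma\to1$. We refer throughout to the arXiv version. We have not checked the journal wording or the proof, which is in a separate supplement.

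The argument of Byeon and Van Hentenryck (2020, Appendix A) is a chain of reformulations. It replaces the last follower by optimality conditions, passes to a lexicographic problem, derives conditions for that problem, and compares them with the rescaled conditions of a weighted problem. Xia et al. also describe their method as a combination of lexicographic and weighted-sum steps. Such a comparison does not by itself show that the leader's best decision remains feasible in the approximation, and this is where the convergence claim fails.

Several of our ingredients are known. The rescaling of the dual variables comes from Byeon and Van Hentenryck (2020). Widely separated weights reproduce the primal solutions of a lexicographic linear program (Sherali and Soyster, 1983), even uniformly in the right-hand side (Sugishita and Carvalho, 2025). We do not invoke these two results, which do not address constraints on prices. Our construction of prices is an $n$-level version of the way multipliers are combined in exact regularization (Mangasarian and Meyer, 1979; Friedlander and Tseng, 2007), and it is related to lexicographic duality (Isermann, 1982). Grouping points by complementarity pattern and bounding multipliers with a Slater point are standard devices.

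This paper makes three contributions:

1. *A short proof of the corrected theorem*: We work directly with the complementarity conditions of the SLP. No intermediate reformulation, lexicographic duality or bound on the dispatch is needed. The leader's decision and the dispatch become exactly optimal before the limit is reached.
2. *The exact role of ties*: We identify the tie-breaking rule that the SLP imposes. With a vanishing tolerance, an optimal solution can be recovered if and only if it obeys this rule.
3. *Counterexamples to the printed statement*: Two small instances show that the convergence claim cannot be proved as printed, and that neither of our two conditions can be deleted.

Section 2 states the model and the main theorem. Section 3 examines its hypotheses, Section 4 gives the counterexamples, and Section 5 concludes. The complete proof of the main theorem is in Appendix A, and Appendix B proves the results of Section 3.

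## 2. Convergence of the Single-Level Approximation

We write $[n]=\{1,\dots,n\}$ and $[n]^+=\{2,\dots,n\}$, where $n\ge2$, and $\mathbf 1$ for the all-ones vector. The terms $B_1x_0$ and $B_{n+1}^Ty_{n+1}$, and their analogues, are zero. The dual vectors of the followers are called *prices* and denoted by $p_i$, while $y_i$ denotes the dual vectors in the SLP.

Given the leader's decision $z$ and the preceding dispatch $x_{i-1}$, follower $i$ solves

$$
\min_{x_i\ge0}\ c_i^Tx_i\quad\text{s.t.}\quad A_ix_i+B_ix_{i-1}+D_iz\ge b_i\qquad[p_i\ge0].\tag{1}
$$

No follower anticipates its successors, so the MIMLSF problem is

$$
\begin{aligned}
\textbf{MIMLSF:}\ \min_{z,x,p}\quad&F(z,x):=c_z^Tz+\sum_{i=1}^nc_{xi}^Tx_i&&\text{(2a)}\\
\text{s.t.}\quad&z\in\mathcal Z\subseteq\{0,1\}^m,\qquad H_{xi}z+G_{xi}x_i\ge b_{xi}\quad\forall i\in[n],&&\text{(2b)}\\
&H_{yi}z+G_{yi}p_i\ge b_{yi}\quad\forall i\in[n],\qquad R_yz+\sum_{i=1}^nS_{yi}p_i\ge q_y,&&\text{(2c)}\\
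&(x_i,p_i)\text{ is primal–dual optimal for (1)}\quad\forall i\in[n].&&\text{(2d)}
\end{aligned}
$$

We abbreviate the *price constraints* (2c) as $g(z,p)\ge0$, where $g$ is affine.

The weights are $\gamma_i=\gamma(1-\gamma)^{i-1}$ for $i<n$ and $\gamma_n=(1-\gamma)^{n-1}$, with $\gamma\in(0,1)$. For a tolerance $\tau\ge0$, consider

$$
\begin{aligned}
\textbf{SLP:}\ \min_{z,\ x\ge0,\ y\ge0}\quad&\gamma F(z,x)&&\text{(3a)}\\
\text{s.t.}\quad&\text{constraints (2b)},&&\text{(3b)}\\
&g(z,y_1/\gamma_1,\dots,y_n/\gamma_n)\ge-\tau\mathbf 1,&&\text{(3c)}\\
&A_ix_i+B_ix_{i-1}+D_iz\ge b_i\quad\forall i\in[n],&&\text{(3d)}\\
&A_i^Ty_i+B_{i+1}^Ty_{i+1}\le\gamma_ic_i\quad\forall i\in[n],&&\text{(3e)}\\
&\sum_{i=1}^ny_i^T(b_i-D_iz)\ge\sum_{i=1}^n\gamma_ic_i^Tx_i,&&\text{(3f)}\\
&y_i\le\gamma_i\bar p_i\quad\forall i\in[n].&&\text{(3g)}
\end{aligned}
$$

**For $\tau=0$ this is the SLP of Xia et al. (2025).** They express the products $y_i^TD_iz$ by McCormick inequalities. Since $z$ is binary, these are exact, and their only other effect is to impose the bounds (3g). We allow entries of $\bar p$ to be $+\infty$. Solutions of (3) are always compared with those of (2) after the rescaling $y_i\mapsto y_i/\gamma_i$.

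We use two standing assumptions.

**Assumption 1.** Problem (2) has an optimal solution. Its value is denoted by $v^*$.

The convergence claim presupposes this. We do not need the boundedness of the relaxed problem assumed by Xia et al.

**Assumption 2.** For every $z\in\mathcal Z$ and all feasible decisions of followers $1,\dots,i-1$, some $x_i\ge0$ satisfies the constraints in (1) strictly.

This is their Slater assumption, stated follower by follower. The remark in Appendix A weakens it.

The SLP does not let the leader choose freely among a follower's optimal responses. We call a feasible point $(z,x,p)$ of (2) *aligned* if, for every $k\in[n]^+$, the vector $(x_1,\dots,x_{k-1})$ solves

$$
\max_{\xi_1,\dots,\xi_{k-1}\ge0}\ p_k^TB_k\xi_{k-1}\quad\text{s.t.}\quad A_j\xi_j+B_j\xi_{j-1}+D_jz\ge b_j,\quad c_j^T\xi_j\le c_j^Tx_j\qquad\forall j<k.\tag{4}
$$

In words, ties in the earlier markets are broken in favor of market $k$, at its prices. **Alignment is automatic if each of $x_1,\dots,x_{n-1}$ is its follower's only optimal response.** In that case the constraints of (4) force $\xi_1=x_1$, then $\xi_2=x_2$, and so on.

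**Theorem 2.1.** *Let $\tau=\tau(\gamma)\ge0$ tend to $0$ as $\gamma\to1$, and fix $\delta>0$. The following statements hold for all $\gamma$ sufficiently close to 1.*

*(a) For every feasible point $(z,x,y)$ of the SLP there are prices $p$ such that $(z,x,p)$ is feasible for (2) and $\|y_i/\gamma_i-p_i\|\le\delta$ for all $i\in[n]$.*

*(b) Suppose that (2) has an aligned optimal solution $(z^*,x^*,p^*)$ with $p^*<\bar p$, and that either*

- *(i) $\tau=0$, and no row of (2c) that is tight at this solution involves $p_1,\dots,p_{n-1}$; or*
- *(ii) $\tau=\sqrt{1-\gamma}$.*

*Then the SLP attains the optimal value $\gamma v^*$. For each of its optimal solutions $(z,x,y)$, the point $(z,x,p)$ given by (a) is optimal for (2).*

*Proof.* See Appendix A. ∎

If (2) has a single optimal solution, part (b) gives $(z,x)=(z^*,x^*)$ for all $\gamma$ near 1, and $y_i/\gamma_i\to p_i^*$. This is the conclusion of the convergence claim, with finite convergence of $z$ and $x$ in addition. The requirement $p^*<\bar p$ only says that the McCormick constants are large enough. Condition (i) always holds if the leader constrains only the last market's prices, as in Mitridati et al. (2019).

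## 3. Necessity of Alignment and Rarity of Price Failures

This section examines the two conditions in Theorem 2.1(b). The first cannot be weakened.

**Theorem 3.1.** *Let $\tau\to0$ as $\gamma\to1$. The point $(z,x,p)$ in Theorem 2.1(a) can be chosen aligned. Moreover, every limit of rescaled feasible points of the SLP, as $\gamma\to1$, is an aligned feasible point of (2).*

*Proof.* See Appendix B. ∎

Appendix A constructs optimal solutions of the SLP that converge to the given aligned solution. Hence, for $\tau=\sqrt{1-\gamma}$, an optimal solution of (2) with $p<\bar p$ is a limit of optimal solutions of the SLP **if and only if** it is aligned.

One may instead regard alignment as the markets' tie-breaking rule and add it to the constraints of (2). By Theorem 3.1, part (a) of Theorem 2.1 holds for that model too. Part (b) then follows by the same proof, and its alignment hypothesis holds by definition.

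When responses are unique, the unmodified SLP fails only for exceptional right-hand sides.

**Corollary 3.2.** *Suppose that none of the followers $1,\dots,n-1$ ever has two optimal responses. Replace $g$ by $g+t\mathbf 1$ in both (2) and (3). For all $t\in\mathbb R$ outside a finite set, the conclusion of Theorem 2.1(b) holds with $\tau=0$, provided that (2) has an optimal solution and $\bar p$ is large enough.*

*Proof.* See Appendix B. ∎

Table 1 collects the cases.

**Table 1.** Convergence of optimal solutions as $\gamma\to1$.

| Optimal solution of (2) | Tight price constraints | Tolerance $\tau$ | Convergence |
|---|---|---|---|
| Aligned | None, or involving only $z$ and $p_n$ | $0$ | Holds |
| Aligned | Arbitrary | $\sqrt{1-\gamma}$ | Holds |
| Aligned | Arbitrary | $0$ | Can fail (Section 4.1) |
| None is aligned | Arbitrary | Any $\tau\to0$ | Fails (Theorem 3.1, Section 4.2) |

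## 4. Counterexamples to the Printed Convergence Claim

Both instances have two scalar followers and satisfy both assumptions of Xia et al. (2025). In both, $D_1=D_2=0$, so no linearization is involved and we take $\bar p=+\infty$.

### 4.1. A Binding Price Constraint

Follower 1 minimizes $x_1$ subject to $x_1\ge1$. Follower 2 minimizes $x_2$ subject to $x_2-x_1\ge0$. The leader minimizes $z+x_1$ over $z\in\{0,1\}$ subject to $p_1\le1+z$.

The followers have the unique primal and dual solutions $x=(1,1)$ and $p=(1,1)$. Thus (2) has a unique optimal solution, with $z^*=0$ and $v^*=1$.

In the SLP with $\tau=0$, constraints (3d) and (3f) give

$$
y_1\ge\gamma x_1+(1-\gamma)x_2\ge1,
$$

whereas (3c) requires $y_1\le\gamma(1+z)$. Hence $z=0$ is infeasible for every $\gamma<1$. For $\gamma\ge1/2$, the optimal solution is $z=1$, $x=(1,1)$, $y=(1,1-\gamma)$, with value $2\gamma$. Neither the decision nor the value converges to the correct one.

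### 4.2. A Tie in the First Market

Follower 1 has zero cost and the constraint $-x_1\ge-1$. Follower 2 is as above. The leader has $\mathcal Z=\{0\}$, imposes no price constraints, and minimizes $-x_1$. The unique optimal solution of (2) is $x=(1,1)$, $p=(0,1)$, with $v^*=-1$.

Here (3f) reads $-y_1\ge(1-\gamma)x_2$. It forces $x_2=0$, and therefore $x_1=0$. The SLP has value 0 for all $\gamma$ and $\tau$.

## 5. Conclusion

The convergence claim of Xia et al. (2025) is false as printed, but its corrected form has a short proof. After rescaling, the SLP is the MIMLSF problem with slightly perturbed follower costs. Finiteness of the complementarity patterns gives exact feasibility, and one triangular system supplies the prices needed for exact optimality. With unique responses, a vanishing tolerance on the price constraints is the only repair required.

Our results concern the linear model for which the claim is stated. The conic extension mentioned by Xia et al. would need a different argument, since conic followers do not have finitely many complementarity patterns.

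## Appendix A. Proof of Theorem 2.1

We use linear programming duality in the following form (Schrijver, 1986, Chapter 7). A feasible point $x$ of $\min\{c^Tx:Mx\ge b,\ x\ge0\}$ is optimal if and only if some $y\ge0$ with $M^Ty\le c$ is complementary to it. Complementary means that $M^Ty=c$ in the coordinates where $x>0$, and that $y=0$ on the slack rows. For feasible $x$ and $y$, complementarity is equivalent to $b^Ty\ge c^Tx$, and also to optimality of both.

**Step 1: Certificates.** Let $z\in\mathcal Z$ and $x\ge0$ satisfy (3d). The *pattern* of $(z,x)$ consists of $z$, the set of positive coordinates of $x$, and the set of slack rows of (3d). There are finitely many patterns. We say that $y\ge0$ *certifies* $(z,x)$ for weights $w\in\mathbb R^n$ if $y$ vanishes on the slack rows and

$$
A_i^Ty_i+B_{i+1}^Ty_{i+1}\le w_ic_i,\quad\text{with equality where }x_i>0,\qquad\forall i\in[n].\tag{A.1}
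$$

This property depends on $(z,x)$ only through its pattern. It is preserved by nonnegative linear combinations of pairs $(w,y)$.

By duality, (3e)–(3f) say exactly that $y$ certifies $(z,x)$ for $(\gamma_1,\dots,\gamma_n)$. Divide block $i$ by $\gamma_i$ and put $p_i=y_i/\gamma_i$. The same conditions then say that, for every $i$,

$$
(x_i,p_i)\text{ is primal–dual optimal for (1) with the cost }\ \tilde c_i=c_i-\frac{\gamma_{i+1}}{\gamma_i}B_{i+1}^Tp_{i+1}.\tag{A.2}
$$

Here $\tilde c_n=c_n$, and $\gamma_{i+1}/\gamma_i\le(1-\gamma)/\gamma$ for $i<n$.

**Step 2: Proof of (a).** Suppose that (a) fails at feasible points $(z^\ell,x^\ell,y^\ell)$ along a sequence $\gamma\to1$. Let $p^\ell$ and $\tilde c^\ell$ be the corresponding rescaled prices and costs. Pass to a subsequence with a single pattern, so that $z^\ell=z$. Then $p^\ell$ and $\tilde c^\ell$ satisfy (A.2) together with *every* $x^\nu$ in the subsequence.

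Fix one such dispatch $x$. By Assumption 2, follower $i$ has a point $\xi_i\ge0$ with $\sigma_i:=A_i\xi_i+B_ix_{i-1}+D_iz-b_i>0$. By (A.2),

$$
\sigma_i^Tp_i^\ell=\xi_i^TA_i^Tp_i^\ell-(b_i-D_iz-B_ix_{i-1})^Tp_i^\ell\le(\xi_i-x_i)^T\tilde c_i^\ell .
$$

The right side is bounded in $\ell$ if $i=n$ or if $p_{i+1}^\ell$ is bounded. Since $p_i^\ell\ge0$, downward induction shows that all prices are bounded. Along a further subsequence, $p^\ell\to p$ and $\tilde c_i^\ell\to c_i$.

Keep $x^\nu$ fixed and let $\ell\to\infty$ in (A.2) and (3c). This gives (2d) and (2c), so $(z,x^\nu,p)$ is feasible for (2) for every $\nu$. Since $p^\nu\to p$, statement (a) holds at all late terms, a contradiction.

**Step 3: Prices for an aligned solution.** For each $k\in[n]$ we find a certificate $y^{(k)}$ of $(z^*,x^*)$, for some weights $w^{(k)}$, such that

$$
\big(w_k^{(k)},y_k^{(k)}\big)=(1,p_k^*),\qquad\big(w_j^{(k)},y_j^{(k)}\big)=(0,0)\quad\text{for }j>k.
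$$

The conditions on blocks $j\ge k$ then hold by (2d). For $j<k$, let $y_j^{(k)}$ and $w_j^{(k)}$ be optimal multipliers of the two constraints indexed by $j$ in (4). By alignment, they exist and are complementary to $x^*$. Their dual feasibility and complementarity conditions are exactly the certificate conditions on blocks $j<k$, with the objective of (4) supplying the term $B_k^Tp_k^*$. None of these vectors depends on $\gamma$.

The system $\sum_k\alpha_kw^{(k)}=(\gamma_1,\dots,\gamma_n)$ is triangular, with solution

$$
\alpha_j=\gamma_j-\sum_{k>j}\alpha_kw_j^{(k)},\qquad j=n,\dots,1.
$$

Since $\gamma_k/\gamma_j=O(1-\gamma)$ for $k>j$, downward induction gives $\alpha_j/\gamma_j=1+O(1-\gamma)$. For $\gamma$ near 1 all $\alpha_j$ are therefore positive, and $y=\sum_k\alpha_ky^{(k)}$ certifies $(z^*,x^*)$ for $(\gamma_1,\dots,\gamma_n)$. Moreover,

$$
\frac{y_j}{\gamma_j}=\frac{\alpha_j}{\gamma_j}p_j^*+\sum_{k>j}\frac{\alpha_k}{\gamma_j}y_j^{(k)}=p_j^*+O(1-\gamma),\qquad\frac{y_n}{\gamma_n}=p_n^*.\tag{A.3}
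$$

**Step 4: Proof of (b).** Let $\gamma$ be near 1. By (A.3), the bounds (3g) hold, and each row of $g$ differs by $O(1-\gamma)$ from its value at $(z^*,p^*)$. In case (i), tight rows do not change and slack rows remain slack. In case (ii), the tolerance absorbs the change. So (3c) holds, and $(z^*,x^*,y)$ is feasible for the SLP with value $\gamma v^*$.

By (a), no feasible point of the SLP has a smaller value. Every optimal solution therefore has $F(z,x)=v^*$, and the point assigned to it by (a) is optimal for (2). ∎

**Remark.** Assumption 2 served only to bound the prices in Step 2. It can be dropped if all entries of $\bar p$ are finite, which covers followers with equality constraints.

It is also enough to assume it when the preceding followers respond *optimally*. The fixed $x$ in Step 2 minimizes $\sum_i\gamma_ic_i^Tx_i$ subject to (3d) and $x\ge0$ along a sequence $\gamma\to1$. It therefore minimizes $(c_1^Tx_1,\dots,c_n^Tx_n)$ lexicographically. If $x_i$ were the first non-optimal response, solving followers $i,\dots,n$ in turn would give a lexicographically smaller point. These programs have solutions because they are feasible by the weaker assumption and dual feasible by Assumption 1. Hence Step 2 uses Slater points only after optimal responses.

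## Appendix B. Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* Let $y$ certify $(z,x)$ for $(\gamma_1,\dots,\gamma_n)$, and let $\xi$ be feasible in (4). Multiplying (A.1) by $\xi_j\ge0$ and summing over $j<k$ gives

$$
\sum_{j<k}\gamma_jc_j^T\xi_j\ \ge\ \sum_{j<k}y_j^T(A_j\xi_j+B_j\xi_{j-1})+y_k^TB_k\xi_{k-1}\ \ge\ \sum_{j<k}y_j^T(b_j-D_jz)+y_k^TB_k\xi_{k-1}.
$$

Both inequalities are equalities at $\xi=x$. Subtracting that case yields

$$
y_k^TB_k(\xi_{k-1}-x_{k-1})\le\sum_{j<k}\gamma_jc_j^T(\xi_j-x_j)\le0.
$$

Thus $x$ solves (4) for $p_k=y_k/\gamma_k$. For fixed $(z,x)$, this property is preserved under limits of $p_k$. In Step 2 of Appendix A, every $y^\ell$ certifies every $(z,x^\nu)$, so the points $(z,x^\nu,p)$ obtained there are aligned. The same contradiction argument therefore proves the first assertion.

Now suppose that rescaled feasible points $(z^\ell,x^\ell,p^\ell)$ converge to $(z,x,p)$. For large $\ell$ we have $z^\ell=z$, and $x^\ell$ is positive or slack wherever $x$ is. Hence $y^\ell$ also certifies $(z,x)$. Letting $\ell\to\infty$ gives (2b) and (2c) by continuity, (2d) by (A.2), and alignment by the preceding paragraph. ∎

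*Proof of Corollary 3.2.* The set $P_\pi$ of prices satisfying (2d) at $(z,x)$ depends only on the pattern $\pi$ of $(z,x)$. Define

$$
t_\pi=\inf\{t:\ g(z,p)+t\mathbf 1\ge0\text{ for some }p\in P_\pi\},
$$

and let $t$ differ from these finitely many values. Take an optimal solution $(z^*,x^*,p^*)$ of the shifted problem, with pattern $\pi$. Then $t>t_\pi$, so some $p\in P_\pi$ satisfies $g(z^*,p)+t\mathbf 1>0$. The point $(z^*,x^*,p)$ is also optimal. It has no tight price constraint, and it is aligned because responses are unique. Theorem 2.1(b)(i) applies whenever $\bar p>p$. ∎
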